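# Log loss barriers of ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mori, Ziyin, Liu and Ueda argued that, for the mean-square loss, the escape of stochastic gradient descent (SGD) from a local minimum is governed by the *ratio* of the loss at the saddle to the loss at the minimum. We ask how large this ratio can be in a neural network. Existing barrier bounds concern the difference of the two losses and say little when the loss is small. We consider two-layer ReLU networks of width $m$ with Gaussian inputs and an arbitrary target. We prove that every local minimum outperformed by a network of width $k\le m/C$ can be left at a ratio $1+\tilde O(m^{-1/2}+k/m)$. The bound is uniform in the input dimension, the weights and the loss level. In contrast, for a random teacher of width $k$ in fixed dimension $d$, the worst ratio for a student of the same width is $4^{k/d}$ up to polynomial factors. Adding between $1$ and $d-1$ neurons makes it exponentially larger still.

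## 1 Introduction

Neural networks are trained successfully on nonconvex losses. A common explanation has two parts: the noise of SGD carries the parameters over low barriers, and overparameterization makes the barriers low.

These two parts fit together only if they measure barriers in the same way. Work on overparameterization bounds the difference $\Delta L=L(\theta^s)-L(\theta^*)$ between a saddle $\theta^s$ and a local minimum $\theta^*$. This is the right measure for noise of constant strength. Mori et al. [1] observed that the noise of SGD scales with the loss, and concluded that the relevant quantity is
$$\Delta\log L=\log[L(\theta^s)/L(\theta^*)].$$
Widening a network lowers both $\Delta L$ and $L(\theta^*)$, so its effect on $\Delta\log L$ is unclear. How high can the log loss barrier of a neural network be, and does width lower it?

In this paper, we answer this question for two-layer ReLU networks. A few extra neurons can raise the log loss barrier considerably. Overparameterization by a polylogarithmic factor makes it tend to zero, simultaneously at all loss levels. The reason is a pruning principle: a network can be pruned at a cost proportional to its distance from any sufficiently narrower network, however large its weights are.

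**Main contributions**:

- We prove a lower bound on the norm of a ReLU network that requires no separation between its neurons (Lemma 3.1). We deduce the pruning principle from it (Proposition 3.2).
- We bound the log loss barrier for every target, with absolute constants (Theorem 4.2). An example shows that a barrier of order $1/m$ can remain (Proposition 5.2).
- For a random teacher of width $k$, we show that the largest log loss barrier is $(2\log2)k/d+O(\log k)$ at width $k$. At width $k+\nu$ with $1\le\nu<d$, it is at least $(3\log2)k/(d-\nu)-O(\log k)$ (Theorem 5.1).

**Related works**: Freeman and Bruna [2] proved $\Delta L=O(m^{-1/d})$ for an $\ell_1$-penalized loss. Baturin [3] obtained $O(m^{-1/(d-1)})$ for penalized convex Lipschitz losses. Additive bounds are also known for dropout-stable networks [4] and for mean-field SGD solutions [5]. These results allow more general inputs than ours, but their error terms are not proportional to the loss. We borrow from [2, 4] the plan of first freeing neurons and then interpolating.

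Spurious local minima do occur in ReLU networks [6, 7], and can persist at every width [8]. The closest result at low loss is due to Zhou, Ge and Jin [9]. They exclude spurious stationary points below a loss threshold, assuming a separated teacher, nonnegative output weights and the absolute-value activation. We make none of these assumptions. We are not aware of an earlier uniform bound on the ratio $L(\theta^s)/L(\theta^*)$.

Several of our tools have precedents. Multiscale grouping of neurons appears in [10]. Lemma 3.1 is related to eigenvalue bounds for separated points [11], and its proof uses Vybíral's form of the Schur product theorem [12]. We cancel pruning errors by a variant of Maurey's sampling argument [13]. Theorem 5.1 combines the familiar fact that reversing a ReLU neuron adds a linear function [14] with random number partitioning [15, 16]. The logarithmic landscape of number partitioning was studied in [17].

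## 2 Background

### 2.1 Setup

Let $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and let the label $y$ be any square-integrable random variable. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. A network of width $m$ and its population loss are
$$f_\theta(x)=\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad L(\theta)=\tfrac12\|f_\theta-y\|^2,$$
where $\sigma(t)=\max(t,0)$ and $\theta=(a_j,w_j)_{j\le m}$ is unconstrained. Let $E_k$ be the infimum of the loss at width $k$. The letters $C,c$ denote positive absolute constants that may change from line to line, and
$$\Lambda=\min(d,\log m)^{3/2}.$$

Neuron $j$ has *gate* $u_j=w_j/|w_j|$, *amplitude* $b_j=a_j|w_j|$, *slope* $p_j=b_ju_j$ and *sign* $\operatorname{sgn}a_j$. Its output is $\mathbf 1_{u_j}\,p_j\cdot x$, where $\mathbf 1_u$ is the indicator of $\{u\cdot x>0\}$. To move a slope means to move $w_j=p_j/a_j$ with $a_j$ fixed.

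A neuron is *idle* if $p_j=0$, and its gate is then arbitrary. An idle neuron can be moved to $a_j=0$ and any $w_j$ without changing the output. Hence $k$ idle neurons let us follow the segment from $f$ to $f+h$, for any network $h$ of width $k$. The *deviation* of a continuous path $(\theta_t)$ is $\max_t\|f_{\theta_t}-f_{\theta_0}\|$.

### 2.2 SGD on the logarithmic landscape

Near a minimum with Hessian $H$, Mori et al. [1] model SGD with learning rate $\eta$ and batch size $B$ by
$$d\theta=-\nabla L\,dt+\sqrt{2\eta LH/B}\;dW.$$
In the time variable $d\tau=L\,dt$, the drift is $-\nabla\log L$ and the noise is constant. Under further assumptions they obtain an escape rate proportional to $e^{-\phi\,\Delta\log L}$, with $\phi$ determined by $\eta$, $B$ and $H$. This formula motivates our question. Our theorems concern the landscape and do not depend on it.

## 3 Geometry of ReLU networks

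A network of small norm may contain huge neurons that nearly cancel. In Section 3.1 we identify local quantities that the norm does control. In Section 3.2 we use them to remove neurons.

### 3.1 Clusters and the norm of a network

The distance between two neurons is the distance between their hyperplanes,
$$r(u,u')=\sqrt{1-(u\cdot u')^2}=\|z-z'\|_F,\qquad z=uu^{\mathrm T}/\sqrt2 .$$
Fix $R_0=10^{-3}$. Start from single neurons, and repeatedly merge two closest sets as long as their distance is below $R_0$. Every set that occurs is called a *cluster*. Two clusters are nested or disjoint.

For a cluster $S$, put $R_S=\min\{R_0,\operatorname{dist}(S,S^c)\}$. If $R_S<R_0$, then $S$ is merged with a sibling $S'$ having $R_{S'}=R_S$. Their union, the parent, satisfies $R_{S\cup S'}\ge R_S$ and is connected by steps of length at most $R_S$. In particular, $\operatorname{diam}S\le(|S|-1)R_S$ for every cluster.

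Given a unit vector $e$, let $p^\perp$ be the component of $p$ orthogonal to $e$, and define
$$[p]_{e,R}=R^{3/2}|p|+R^{1/2}|p^\perp|.$$
Since $\|ee^{\mathrm T}-e'e'^{\mathrm T}\|_{\rm op}=r(e,e')$, we have
$$[p]_{e',R}\le\bigl(1+r(e,e')/R\bigr)[p]_{e,R}.\tag{1}$$

The *orientation* of neuron $j$ relative to $e$ is $o_j=\operatorname{sgn}(u_j\cdot e)$. For a cluster with $|S|\le3$, take $e$ to be the gate of one of its members, and set
$$\zeta_S=\sum_{j\in S}o_jp_j,\qquad D_S=[\zeta_S]_{e,R_S}.$$
Thus $\zeta_S$ is the jump of the gradient of the network across the hyperplanes of $S$.

**Lemma 3.1.** *For every network $h$ of width $n\ge2$,*
$$\sum_{S:\,|S|\le3}D_S^2\le C\min(d,\log n)^{3/2}\,\|h\|^2.\tag{2}$$

Each cluster enters at its own scale, and the neurons outside it are arbitrary. The proof compares the ReLU kernel with a mixture of kernels of finite range.

**Proof.** *Step 1: the ReLU kernel.* The even part of $h$ is $\frac12\sum_jb_j|u_j\cdot x|$. With $s=u\cdot u'$, we have [18]
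$$\mathbb E\,|u\cdot x||u'\cdot x|=\tfrac2\pi\bigl(\sqrt{1-s^2}+s\arcsin s\bigr).$$
The second derivative of the bracket is $(1-s^2)^{-1/2}$, so the coefficient of $s^{2l}$ is at least $c(1+l)^{-5/2}$. Therefore
$$\|h\|^2\ge c\sum_{l\ge0}(1+l)^{-5/2}Q_l,\qquad Q_l=\sum_{i,j}b_ib_j(u_i\cdot u_j)^{2l}\ge0.\tag{3}$$

*Step 2: a kernel of finite range.* Write $r_{ij}=r(u_i,u_j)$. Let $G_1,\dots,G_q$ be independent $d\times d$ standard Gaussian matrices. Let $\mathcal E$ be the event that
$$\max_a|\operatorname{Tr}G_a(z_i-z_j)|\ge r_{ij}/2\quad\text{for all }i,j.$$
A union bound gives $\mathbb P(\mathcal E)\ge1/2$ for $q=\lceil2\log_2n\rceil$. The same holds for $q=\lceil Cd\rceil$ by [19, Theorem 2.3]. That theorem gives, with probability at least $1/2$, the bound $q^{-1}\sum_a(\operatorname{Tr}G_aZ)^2\ge\frac12\|Z\|_F^2$ for all $Z$ of rank at most two. We take the smaller value of $q$.

Fix a smooth, even, positive definite function $\beta$ with $\beta(0)=1$ and $\beta(t)=0$ for $|t|\ge1/2$. Let $T_0$ have density $2t^{-3}$ on $[1,\infty)$. For $0<\ell\le1$, define the positive semidefinite matrices
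$$K_\ell(i,j)=\prod_{a=1}^q\beta\Bigl(\frac{\operatorname{Tr}G_a(z_i-z_j)}{\ell}\Bigr),\qquad P_\ell(i,j)=\mathbb E\,e^{-T_0r_{ij}^2/\ell^2},\qquad M_\ell=P_\ell\circ K_\ell\circ K_\ell,$$
where $\circ$ is the entrywise product. On $\mathcal E$, we have $M_\ell(i,j)=0$ whenever $r_{ij}\ge\ell$.

*Step 3: upper bound.* The function $\beta^2$ is the characteristic function of a variable $\omega$ with finite moments. Hence $\mathbb EM_\ell(i,j)=\mathbb Ee^{-Tr_{ij}^2/\ell^2}$, where $T=T_0+\frac12\sum_{a\le q}\omega_a^2$ and the $\omega_a$ are independent copies of $\omega$. Note that $\mathbb ET^{3/2}\le Cq^{3/2}$.

Expand $e^{-tr_{ij}^2}=\sum_le^{-t}\frac{t^l}{l!}(u_i\cdot u_j)^{2l}$, and integrate $\mathbb E[b^{\mathrm T}M_\ell b]$ against $\ell^2d\ell$ over $(0,1]$. For $l\ge2$, the substitution $t=T/\ell^2$ bounds the coefficient of $Q_l$ by $\frac12\mathbb ET^{3/2}\,\Gamma(l-\frac32)/l!$. For $l=0,1$, the coefficient is at most one. By (3),
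$$\int_0^1\mathbb E[b^{\mathrm T}M_\ell b]\,\ell^2d\ell\le Cq^{3/2}\|h\|^2.\tag{4}$$

*Step 4: separating the clusters.* Let $b_S$ be the restriction of $b$ to $S$. On $S$, the matrix $K_\ell$ is the Gram matrix of unit vectors $v_i\in\mathbb R^{|S|}$. As in [12],
$$\sum_{i,j\in S}t_it_jK_\ell(i,j)^2=\Bigl\|\sum_it_iv_iv_i^{\mathrm T}\Bigr\|_F^2\ge\frac1{|S|}\Bigl(\sum_it_i\Bigr)^2.$$
The Schur product theorem then gives $b_S^{\mathrm T}M_\ell b_S\ge|S|^{-1}b_S^{\mathrm T}P_\ell b_S$.

On $\mathcal E$, the matrix $M_\ell$ has no entries between a cluster with $R_S\ge\ell$ and its complement. Distinct clusters of equal size are disjoint. Summing over the sizes $1,2,3$, we obtain on $\mathcal E$
$$9\,b^{\mathrm T}M_\ell b\ge\sum_{|S|\le3,\ R_S\ge\ell}b_S^{\mathrm T}P_\ell b_S.\tag{5}$$

*Step 5: a single cluster.* Let $|S|\le3$ and $R_S/2\le\ell\le R_S$. We may regard the gates of $S$ as vectors in $\mathbb R^3$. The points $\xi_j=(z_j-ee^{\mathrm T}/\sqrt2)/\ell$ then lie in the ball of radius $4$ in the space $\mathbb R^6$ of symmetric matrices. The Fourier transform of $\xi\mapsto\mathbb Ee^{-T_0|\xi|^2}$ is
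$$\int_1^\infty(\pi/t)^3e^{-|\omega|^2/4t}\,2t^{-3}dt\ge c(1+|\omega|^2)^{-5}.$$
By Fourier inversion and the Cauchy–Schwarz inequality, every $F\in C_c^\infty(\mathbb R^6)$ satisfies
$$\Bigl|\sum_{j\in S}b_jF(\xi_j)\Bigr|^2\le C\|F\|_{H^5}^2\;b_S^{\mathrm T}P_\ell b_S.$$
Let $\chi$ be a smooth cutoff equal to $1$ for $|\xi|\le4$ and to $0$ for $|\xi|\ge5$. For $v\in\mathbb R^3$, take
$$F(\xi)=\chi(\xi)\,\frac{v\cdot e+\sqrt2\,\ell\,v^{\mathrm T}\xi e}{(1+\sqrt2\,\ell\,e^{\mathrm T}\xi e)^{1/2}}.$$
Then $F(\xi_j)=o_j\,v\cdot u_j$, so $\sum_jb_jF(\xi_j)=v\cdot\zeta_S$. Moreover, $\|F\|_{H^5}\le C(|v\cdot e|+\ell|v|)$. Choosing first $v=e$ and then $v\perp e$ gives $D_S^2\le CR_S^3\,b_S^{\mathrm T}P_\ell b_S$.

Integrate this inequality against $\ell^2d\ell$ over $[R_S/2,R_S]$ and sum over $S$. Equations (4) and (5) give (2), because $\mathbb P(\mathcal E)\ge1/2$ and $b^{\mathrm T}M_\ell b\ge0$ always. ∎

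### 3.2 Pruning relative to a narrower network

Turning a neuron of slope $p$ by an angle $R$ changes its output by about $|p|R$. Merging it into a neighbor at that angle preserves the total slope, so the output changes only on a thin wedge. The cost is then about $|p|R^{3/2}$, which is the quantity controlled by Lemma 3.1. This leads to the following result.

**Proposition 3.2.** *Let $f$ and $g$ have widths $m$ and $k\ge1$, with $m\ge1000k$. Suppose that none of the $m+k$ neurons is idle and that their hyperplanes are distinct. Then $f$ contains at least $m/1000$ disjoint groups of at most $12$ neurons with the following property. By moving the neurons of a group alone, one of them can be made idle along a path of deviation at most*
$$C\sqrt{\Lambda/m}\;\|f-g\|.$$

**Proof.** See Appendix A. ∎

## 4 Log loss barrier of local minima

We first define the barrier in a way that does not require a nondegenerate saddle.

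**Definition 4.1 (log loss barrier).** For a parameter $\theta$ of width $m$ with $L(\theta)>E_m$, let
$$\Delta\log L(\theta)=\inf\max_{0\le t\le1}\log\frac{L(\theta_t)}{L(\theta)}.$$
The infimum runs over continuous paths with $\theta_0=\theta$ and $L(\theta_1)<L(\theta)$.

The barrier vanishes unless $\theta$ is a local minimum. Our main result is the following.

**Theorem 4.2.** *There are absolute constants $C_0$ and $C$ such that the following holds for every $d$, every target $y$, every $k\ge1$ and every $m\ge C_0k$. Let $\theta$ be any parameter of width $m$ and $g$ any network of width $k$, both of loss at most $L_0$. Then there is a continuous path from $\theta$ to a parameter with output $g$, along which*
$$L\le L_0\Bigl(1+C\sqrt{\frac\Lambda m}+C\,\frac{k\Lambda}m\Bigr).\tag{6}$$
*In particular, whenever $L(\theta)>E_k$,*
$$\Delta\log L(\theta)\le\log\Bigl(1+C\sqrt{\frac\Lambda m}+C\,\frac{k\Lambda}m\Bigr).\tag{7}$$

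**Proof.** See Appendix B. ∎

Suppose first that the labels come from a teacher of width $k$. Then (7) applies to every non-global minimum, however close its loss is to zero and however degenerate the teacher is. At $m=C_0k$, all log loss barriers are $O(\min\{\log d,\log\log m\})$. They tend to zero uniformly once $m/(k\Lambda)\to\infty$.

For a general target, (7) says that only good minima can have a high log loss barrier. Fix $\epsilon>0$ and let $m$ be large. Any minimum with $\Delta\log L>\epsilon$ is at least as good as every network of width $c_\epsilon m/\Lambda$. If the approximation error obeys a scaling law $E_k\asymp k^{-\alpha}$, its loss is within a factor $O_\epsilon(\Lambda^\alpha)$ of the optimum $E_m$.

The theorem extends in three immediate ways. Replacing $y$ by $\mathbb E[y\mid x]$ gives the same bounds for the excess loss. An invertible linear map of the inputs can be absorbed into the weights. Finally, the input law may have a density between $K^{-1}$ and $K$ with respect to a centered Gaussian. In that case Proposition 3.2 holds with $K^2\Lambda$ in place of $\Lambda$, and the rest of the proof uses only the Hilbert space structure.

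## 5 Lower bounds

We now test Theorem 4.2 against two explicit families of targets.

### 5.1 Random teachers

Let $y=\sum_{j\le k}a_j^*\sigma(w_j^*\cdot x)$, with fixed signs $a_j^*=\pm1$ and independent $w_j^*\sim\mathcal N(0,I_d)$. For $m\ge k$, let $\mathcal B_m$ be the supremum of $\Delta\log L(\theta)$ over parameters of width $m$ with $L(\theta)>0$.

**Theorem 5.1.** *Fix $d\ge2$. With probability tending to one as $k\to\infty$,*
$$\mathcal B_k=\frac{2\log2}{d}\,k+O(\log k),\qquad \mathcal B_{k+\nu}\ge\frac{3\log2}{d-\nu}\,k-O(\log k)\quad(1\le\nu<d).$$

**Proof.** See Appendix C. ∎

A student that reverses a set $J$ of teacher neurons makes a purely linear error, given by the sum of their slopes. Among the $2^k$ choices of $J$, some sum is exponentially small. Repairing the reversed neurons requires passing through a loss that is only polynomially small.

Extra neurons can cancel most of the remaining error without opening a way out, and so they deepen the trap. Hence $\mathcal B_m$ is not monotone in $m$. It rises when the first neuron is added, and by Theorem 4.2 it has fallen to $O(\log d)$ at $m=C_0k$.

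### 5.2 Wide networks

The barrier in (7) need not vanish, even for $k=3$ and arbitrarily large $m$.

**Proposition 5.2.** *For all $d\ge m\ge3$, there are a target and a local minimum $\theta^*$ of width $m$ with $L(\theta^*)>2E_3$ and $\Delta\log L(\theta^*)\ge c/m$.*

**Proof.** See Appendix D. ∎

## 6 Conclusion

We have studied the height of the log loss barrier in two-layer ReLU networks. Near the width of a teacher it can grow linearly with the width. After overparameterization by a polylogarithmic factor it is uniformly small. Width therefore does lower the barrier singled out in [1], although not monotonically.

Several questions remain open. For bounded $k$, our bounds leave a gap between $1/m$ and $\tilde O(m^{-1/2})$. Our constant $C_0$ is large, and we do not treat the widths between $k+d$ and $C_0k$. Biases and finite training sets are not covered. Finally, a low barrier does not by itself bound the escape time of SGD, which also depends on the strength of the noise along the path.

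## Appendix A: Proof of Proposition 3.2

### A.1 Elementary moves

If $u\cdot e>0$ and $r=r(u,e)$, then
$$\|(\mathbf 1_u-\mathbf 1_e)\,p\cdot x\|\le[p]_{e,r}.\tag{8}$$
Indeed, the two indicators differ on a double wedge of probability $\arcsin(r)/\pi\le r/2$. In the plane of $u$ and $e$, the radius of $x$ is independent of its angle and has second moment $2$. On the wedge, $|e\cdot x|$ is at most $r$ times this radius. So the restrictions of $e\cdot x$ and $p^\perp\cdot x$ to the wedge have squared norms at most $r^3$ and $r|p^\perp|^2$, which proves (8).

Now exchange $u$ and $e$ in (8). Replacing the gate $u$ of a neuron of slope $p$ by $e$ changes its output by at most $|p|r^{3/2}$, and hence by at most
$$\gamma_e(p)=|p^\perp|^{3/2}|p\cdot e|^{-1/2},\qquad\gamma_e(0)=0.\tag{9}$$
The function $\gamma_e$ is convex and homogeneous of degree one on each half-space $\pm p\cdot e>0$. In particular, it is subadditive there.

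For a set of neurons, let $W_\pm$ be the sum of the slopes with orientation $\pm$. A *redistribution* moves each slope $p_j$ linearly to a target $p_j'$, keeping $W_+$ and $W_-$ fixed. We require that $p_j'=0$ or that $p_j'\cdot e$ has the sign of $p_j\cdot e$, so orientations are preserved. If all gates were replaced by $\pm e$, the output would be constant. By (9) and convexity, the deviation is therefore at most
$$2\sum_j\bigl(\gamma_e(p_j)+\gamma_e(p_j')\bigr).\tag{10}$$
For example, two neurons with the same sign and orientation can be *merged*, with targets $(p_i+p_j,0)$.

Two neurons with equal slopes $p$ and opposite signs form a *linear pair*. Their joint output is $p\cdot x$. Moving two linear pairs along $(p+tp',(1-t)p')$ makes two neurons idle with zero deviation.

Form the clusters of $h=f-g$, and let $\delta>0$. Call a set of neurons of $f$ *reducible* if moving them with deviation at most $C\delta$ makes one of them idle or turns two of them into a linear pair. Each construction below has a bounded number of steps, so all constants are absolute. The hyperplanes in any one move are within distance $0.2$ of each other. Their division into two orientation classes therefore does not depend on which gate serves as $e$.

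### A.2 Reduction of a cluster

A *heavy pair* is a cluster $S$ of two neurons of $f$ with opposite orientations, with $D_S\le\delta$, and with both slopes of norm at least $4\delta R_S^{-3/2}$.

**Lemma A.1.** *A heavy pair $S$, together with any third neuron of $f$ within distance $100R_S$ of both members, is reducible.*

**Proof.** Put $R=R_S$ and $A=\delta R^{-3/2}$. Let the third neuron have gate $u''$ and slope $p''$. Label the slopes of the pair $p,p'$ so that the gate $u$ of the first satisfies $u\cdot u''>0$. Since $D_S\le\delta$, we have $|p-p'|\le A$. The two slopes thus make an acute angle while the gates do not, so the pair has opposite signs.

Set $z=p-p'$ if $|p''|\ge2A$, and $z=-p''$ otherwise. Move $(p,p'')$ along $(p-tz,\,p''+tz)$ for $0\le t\le1$.

In both cases $|z|\le2A$. By (1), the components of $z$ orthogonal to $u$ and to $u''$ have norm at most $CAR$. Since $|(p-tz)\cdot u|\ge2A$, we get $\gamma_u(p-tz)\le CAR^{3/2}=C\delta$. Likewise $\gamma_{u''}(p''+tz)\le C\delta$ in the first case, and this quantity vanishes in the second.

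With the gates frozen at $u$ and $u''$, the output changes by $t(\mathbf 1_{u''}-\mathbf 1_u)\,z\cdot x$. By (8), this has norm at most $C\delta$. So the deviation is at most $C\delta$. At $t=1$ we have a linear pair in the first case and an idle neuron in the second. ∎

**Lemma A.2.** *Let $S$ be a cluster of neurons of $f$ such that $D_{S'}\le\delta$ for every cluster $S'\subseteq S$ with $|S'|\le3$. Then one of the following holds.*

*(a) $S$ contains a reducible set of at most six neurons.*

*(b) $S$ is a heavy pair.*

*(c) $|S|\le3$, and redistributions of total deviation at most $C\delta$ lead to nonzero slopes of norm at most $C\delta R_S^{-3/2}$. Each new hyperplane is within $(|S|-1)R_S$ of an original hyperplane of $S$.*

**Proof.** We use induction on $|S|$. A singleton satisfies (c), since $D_S=R_S^{3/2}|p|$. If $|S|\ge4$, it suffices to prove (a) for a minimal subcluster with at least four elements. So we may assume that both children of $S$ have at most three elements.

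Let $r$ be the distance between the children, and put $R=R_S\ge r$. If a child satisfies (a), so does $S$. If a child satisfies (b), then Lemma A.1 with the nearest neuron of its sibling gives (a).

Otherwise, perform the moves in (c) for both children. All hyperplanes of $S$ are now within $9r$ of each other, and all slopes have norm at most $C\delta r^{-3/2}$. Hence $\gamma_e(p_j)\le C\delta$ whenever $\pm e$ is a current gate. If two neurons have the same sign and orientation, merging them gives (a) by (10). If not, each orientation contains at most one neuron of each sign, and three cases remain.

*Two neurons in each orientation.* Use the targets $(te,W_+-te)$ and $(te,W_--te)$. For large $t$ this is a redistribution, and $\gamma_e(W_\pm-te)\to0$ as $t\to\infty$. The two neurons of slope $te$ form a linear pair, so (a) holds.

*One neuron in each orientation.* Nothing has been moved, and the two slopes differ by at most $\delta R^{-3/2}$. Either (b) holds, or both slopes have norm at most $5\delta R^{-3/2}$ and (c) holds.

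*Two neurons in one orientation and at most one in the other.* Choose $e$ so that the two have orientation $+$. If there is a third neuron, let $-e$ be its gate, so that $W_-^\perp=0$ in either case. The earlier moves preserved $W_+-W_-=\pm\zeta_S$. By (1) and $D_S\le\delta$, there is $A=C\delta R^{-3/2}$ such that
$$|W_+-W_-|\le A,\qquad|W_+^\perp|\le AR.$$
If $|W_+\cdot e|\ge A$, send the neuron whose sign is that of $W_+\cdot e$ to $W_+$, and the other to $0$. Since $\gamma_e(W_+)\le AR^{3/2}$, this gives (a).

If $|W_+\cdot e|<A$, use the targets $(W_++2Ae,\,-2Ae)$. They have $\gamma_e\le AR^{3/2}$ and norm at most $4A$, and their hyperplanes are within $R$ of that of $e$. Also $|W_-|\le3A$. This gives (c). ∎

### A.3 Counting

Call the maximal clusters with at most $31$ elements *blocks*. They partition the $m+k$ neurons. Take $\delta=C\sqrt{\Lambda/m}\,\|f-g\|$, which is positive by Lemma 3.1. By the same lemma, for a suitable $C$, at most $m/250$ clusters with $|S|\le3$ have $D_S>\delta$.

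Discard the blocks that contain such a cluster or a neuron of $g$. This removes at most $31(m/250+k)\le m/4$ neurons of $f$. At least $3m/4$ remain, and Lemma A.2 applies to their blocks. For a remaining neuron $j$, let $R_j$ be the value of $R_S$ for its block.

If $R_j=R_0$, the block of $j$ contains a reducible set of at most six neurons. In case (a) this is the conclusion. In case (c), shrink one slope to zero. In case (b), move one slope to the other. These last two moves have deviation at most $C\delta$, because $\sigma$ is $1$-Lipschitz.

If $R_j<R_0$, the parent of the block has at least $32$ elements and is connected by steps of length at most $R_j$. So there are $32$ hyperplanes within $31R_j$ of neuron $j$. Let $N_j$ be the set of their unit normals, chosen to make an acute angle with $u_j$.

Among the neurons with $R_j<R_0$, take a maximal family of disjoint pairs $\{i,j\}$ with equal signs and $N_i\cap N_j\ne\emptyset$. The unpaired neurons of a given sign have disjoint sets $N_j$. There are at most $4m$ normals in total, so at most $2\cdot4m/32=m/4$ of these neurons are unpaired.

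Consider a pair with $R_j\ge R_i$. Its gates make an acute angle, and its hyperplanes are within $62R_j$. Apply Lemma A.2 to the block of $j$.

- In case (a), we already have a reducible set.
- In case (b), neuron $i$ lies outside the block, because it has the same orientation as $j$. Lemma A.1 applies.
- In case (c), perform the moves and then merge $i$ and $j$, taking $e$ to be the current gate of $i$. Their distance is at most $70R_j$, so $\gamma_e(p_j)\le C\delta$, while $\gamma_e(p_i)=0$. The deviation is at most $C\delta$ by (10).

Thus each pair, and each neuron with $R_j=R_0$, yields a reducible set of at most six neurons inside its own block or blocks. There are at least $m/4$ such pairs and single neurons, and each block meets at most $31$ of them. A greedy choice gives at least $m/248$ disjoint reducible sets.

Group these sets two at a time. Either one of the two produces an idle neuron, or both produce linear pairs, which we then combine. This gives at least $m/1000$ groups with the required property. ∎

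## Appendix B: Proof of Theorem 4.2

Take $C_0=25000$, and write $f=f_\theta$. If $f=g$ there is nothing to prove, so assume $L_0>0$. An arbitrarily short initial path and an arbitrarily small perturbation of $g$ ensure the hypotheses of Proposition 3.2. The perturbed $g$ is used only to apply that proposition, and the errors can be absorbed into $C$ in (6).

Since $\|f-g\|\le2\sqrt{2L_0}$, we obtain $25k$ disjoint groups whose moves have deviation at most
$$\delta=C\sqrt{L_0\Lambda/m}.$$
Let $h_i$ be the change of output produced by the move of group $i$. It is the difference of two networks of width $12$, so it is a network of width $24$.

Divide the groups into $k$ batches of $25$, and process the batches in turn. Let $F$ be the output before a batch. Perform its $25$ moves, which makes $25$ neurons idle. Then use $24$ of them to add $-25h_I$, for an index $I$ in the batch. The total change is
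$$Z_I=\sum_{i\in\text{batch}}h_i-25h_I.$$
Its average over $I$ is zero, so we can choose $I$ with $\langle F-y,Z_I\rangle\le0$. Then
$$\|F+Z_I-y\|^2\le\|F-y\|^2+(50\delta)^2.$$
The deviation during the batch is at most $50\delta$, and one more neuron is left idle.

After $k$ batches there are $k$ idle neurons. Throughout the process,
$$\|f_{\theta_t}-y\|\le\sqrt{2L_0+k(50\delta)^2}+50\delta .$$
Squaring gives (6).

Finally, grow $g$ on the $k$ idle neurons while scaling all other output weights linearly to zero. The output moves along a segment ending at $g$, so (6) continues to hold by convexity. If $L(\theta)>E_k$, choose $g$ with loss below $L_0=L(\theta)$ to obtain (7). ∎

## Appendix C: Proof of Theorem 5.1

Here "poly" denotes a factor $k^{O(1)}$, with exponent depending only on $d$. We first prove a form of the standard number partitioning estimate [15, 16].

**Lemma C.1.** *Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in a fixed dimension $d'\ge1$. With probability tending to one,*
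$$N^{-1}2^{-N/d'}\le\min_{J\ne\emptyset}\Bigl|\sum_{j\in J}\xi_j\Bigr|\le N^32^{-N/d'}.$$

**Proof.** Each sum has norm at most $t$ with probability $O(t^{d'})$. A union bound gives the lower estimate.

For the upper estimate, we may take $N$ even. There are $M\ge2^N/(4N)$ sign vectors $\epsilon$ with $\sum_j\epsilon_j=0$ and $\epsilon_1=1$. The standard Gaussian vectors $Y_\epsilon=N^{-1/2}\sum_j\epsilon_j\xi_j$ are jointly independent of $Y=N^{-1/2}\sum_j\xi_j$. Fix the value of $Y$, put $t=(N/M)^{1/d'}$, and let $Z$ count the $\epsilon$ with $|Y_\epsilon+Y|\le t$. Then $\mathbb EZ\asymp N$.

Two distinct vectors $Y_\epsilon$ have correlation at most $1-2/N$ in absolute value, so their joint density is at most $N^{d'/2}$. By Hoeffding's inequality, the absolute correlation exceeds $N^{-1/4}$ for a fraction $O(Ne^{-\sqrt N/2})$ of the pairs. For all other pairs, the joint density is $1+o(1)$ times the product density on bounded sets.

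Hence $\mathbb EZ^2=(1+o(1))(\mathbb EZ)^2$, and $Z>0$ with probability tending to one. It remains to note that $\sum_{\epsilon_j=1}\xi_j=\frac12\sqrt N(Y_\epsilon+Y)$. ∎

Let $p_j^*=a_j^*w_j^*$ and $X_J=\sum_{j\in J}p_j^*$. Fix $0\le\nu<d$. With probability tending to one, the following quantities lie between $1/\text{poly}$ and poly: the norms $|p_j^*|$, the distances between teacher hyperplanes, and the singular values of $(p_1^*,\dots,p_\nu^*)$. We work on this event.

### C.1 Construction of a trap

Let $\Pi$ project onto the orthogonal complement of $p_1^*,\dots,p_\nu^*$. Choose a nonempty $J\subseteq\{\nu+1,\dots,k\}$ that minimizes $\mu=|\Pi X_J|$. Lemma C.1 gives
$$\log\mu=-\frac{k\log2}{d-\nu}+O(\log k).\tag{11}$$

Write $X_J=v+\sum_{i\le\nu}t_ip_i^*$ with $v=\Pi X_J$. Condition on $p_1^*,\dots,p_\nu^*$ and on all $\Pi p_j^*$, which determines $J$. Each $t_i$ is then a centered Gaussian with variance between $1/\text{poly}$ and poly. So with probability tending to one, $|t_i|$ and $|1+t_i|$ also lie in such a range.

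Put $\sigma_j^\pm=a_j^*\sigma(\pm w_j^*\cdot x)$, so that $\sigma_j^+-\sigma_j^-=p_j^*\cdot x$. The network
$$f^0=\sum_{i\le\nu}\bigl[(1+t_i)\sigma_i^+-t_i\sigma_i^-\bigr]+\sum_{j\in J}\sigma_j^-+\sum_{j>\nu,\ j\notin J}\sigma_j^+$$
has width $k+\nu$ and satisfies $f^0-y=-v\cdot x$.

Let $\mathcal U$ consist of the parameters that have the signs of $f^0$ and whose slopes $p_j$ are within $\rho$ of its slopes $p_j^0$. Take $\rho=1/\text{poly}$ so small that two properties hold on $\mathcal U$. First, all slopes have norm at least $1/\text{poly}$. Second, each teacher neuron and its one or two students form a cluster of $f-y$ with $R_S\ge1/\text{poly}$.

We claim that on $\mathcal U$, if $\varepsilon=\|f-y\|\le1$, then
$$\mu+\max_j|p_j-p_j^0|\le\text{poly}\cdot\varepsilon^{2/3}.\tag{12}$$

The jumps $\zeta_S$ of these clusters vanish at $f^0$. By Lemma 3.1, they are at most $\text{poly}\cdot\varepsilon$ at $f$. So each single student is displaced by at most $\text{poly}\cdot\varepsilon$. For $i\le\nu$, the two students of teacher $i$ are displaced by a common vector $z_i$, up to the same error.

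A cluster of three neurons has a singleton child $\{j\}$ with $R_{\{j\}}$ at least half the diameter of the cluster. Lemma 3.1 applied to this child bounds the diameter by $\text{poly}\cdot\varepsilon^{2/3}$. Hence $z_i$ is within $\text{poly}\cdot\varepsilon^{2/3}$ of the line $\mathbb Rp_i^*$.

The odd part of $f-y$ is $\bigl(-v+\frac12\sum_j(p_j-p_j^0)\bigr)\cdot x$. Therefore $|v-\sum_iz_i|\le\text{poly}\cdot\varepsilon$. Applying $\Pi$ bounds $\mu$. Applying $I-\Pi$ and the singular value bound controls each $|z_i|$. This proves (12).

On $\mathcal U$ the loss is a continuous function of the slopes, so it has a minimizer $\theta^*$. By (12), $L(\theta^*)>0$, and $L\ge1/\text{poly}$ on the boundary of $\mathcal U$. Every path to a lower loss crosses this boundary. Thus
$$\Delta\log L(\theta^*)\ge-\log L(\theta^*)-O(\log k).$$

For $\nu=0$, comparison with $f^0$ gives $L(\theta^*)\le\mu^2/2$. For $\nu\ge1$, add $v$ to the slopes of both students of teacher $1$. The result lies in $\mathcal U$. With the gates frozen, this adds $v\cdot x$ to the output and cancels the residual. Since $v\perp p_1^*$, Eq. (9) bounds the true residual by $\text{poly}\cdot\mu^{3/2}$, and so $L(\theta^*)\le\text{poly}\cdot\mu^3$. (The same cubic law for a split neuron appears in [9].) Together with (11), this proves both lower bounds.

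### C.2 Upper bound at width $k$

Let $\theta$ have width $k$ and $\varepsilon=\|f_\theta-y\|>0$. We can always shrink the output weights to zero and then grow the teacher. By convexity, the loss on this path is at most $\max\{L(\theta),\|y\|^2/2\}$. Hence
$$\Delta\log L(\theta)\le\max\{0,-2\log\varepsilon\}+O(\log k).\tag{13}$$
This suffices unless $\varepsilon$ is smaller than a suitable $1/\text{poly}$.

In that case, Lemma 3.1 for singletons places a student within $\text{poly}\cdot\varepsilon^{2/3}$ of every teacher neuron. This matches students and teachers bijectively, and each matched pair is a cluster with $R_S\ge1/\text{poly}$. A second application of the lemma gives $|o_jp_j-p_j^*|\le\text{poly}\cdot\varepsilon$, where $o_j$ is the orientation relative to the teacher's gate. In particular, matched neurons have the same sign.

Let $J=\{j:o_j=-1\}$. If $J$ is empty, move the slopes linearly to those of the teacher. The residual stays below $\text{poly}\cdot\varepsilon$, so the barrier is $O(\log k)$.

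If $J$ is nonempty, the odd part of $f_\theta-y$ gives $|X_J|\le\text{poly}\cdot\varepsilon$. Lemma C.1 then yields $\varepsilon\ge2^{-k/d}/\text{poly}$, and (13) completes the proof. ∎

## Appendix D: Proof of Proposition 5.2

Let $f_0=\sum_{j\le m}(-1)^j\sigma(x_j)$, so that $\|f_0\|^2\le m$. To a network $f$ of width $m$, associate the tensor $T=\sum_jb_ju_j^{\otimes4}$. The fourth Hermite coefficient of $\sigma$ is nonzero. Hence there is an absolute $\epsilon_0>0$ such that $\|f-f_0\|\le\epsilon_0$ implies $\|T-T^0\|_F\le1/10$, where $T^0$ is the tensor of $f_0$.

Suppose $\|f-f_0\|\le\epsilon_0$, and view $T$ as an operator on matrices. Let $\mathcal D$ be the space of diagonal matrices supported on the first $m$ coordinates. The operator $T^0$ is an isometry of $\mathcal D$, so $T(\mathcal D)$ has dimension $m$. It must therefore equal the span of the $u_ju_j^{\mathrm T}$, and no neuron is idle. Each $u_ju_j^{\mathrm T}$ is consequently within $1/9$ of $\mathcal D$. This forces $u_{j,i}^2\ge80/81$ for some $i\le m$.

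Let $\mathcal K$ be the set of $(b_j,u_j)_{j\le m}$ with $\|f-f_0\|\le\epsilon_0$ and $u_{j,j}^2\ge80/81$ for all $j$. By the previous paragraph, a continuous path can leave $\mathcal K$ only through a point with $\|f-f_0\|=\epsilon_0$. On $\mathcal K$,
$$1.1\,m\ge\sum_{i\le m}|T_{iiii}|\ge\sum_j|b_j|\Bigl(u_{j,j}^4-\sum_{i\ne j}u_{j,i}^4\Bigr)\ge\frac12\sum_j|b_j|,$$
so $\mathcal K$ is compact.

Let $h_t$ be the multiple of $\sigma(x_1+tx_2)+\sigma(x_1-tx_2)-2\sigma(x_1)$ that has norm one. It is supported on $|x_1|\le t|x_2|$, so it tends weakly to zero as $t\to0$. Take $y=f_0+2\sqrt m\,h_t$. Then $E_3\le\frac12\|f_0\|^2\le m/2$. By compactness, uniformly on $\mathcal K$,
$$L=2m+\tfrac12\|f-f_0\|^2+o(1)\qquad(t\to0).$$
For small $t$, a minimizer $\theta^*$ of $L$ on $\mathcal K$ therefore satisfies $L(\theta^*)>2E_3$ and $\Delta\log L(\theta^*)\ge\log\bigl(1+\epsilon_0^2/(5m)\bigr)$. ∎
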